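# Set Covering Algorithms That Are Exact on Pairs

Claude

*Autonomous unpublished manuscript*

The greedy algorithm for weighted set covering returns a cover of weight at most $\sum f(|S|)w(S)$, where the sum is over any competing cover and $f(k)$ is the $k$th harmonic number. Since inputs whose sets have at most two points can be solved exactly, one may ask for a guarantee of this form with $f(2)=1$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that such a guarantee is attainable in polynomial time if and only if $f(k)\ge\max\{1,k/2\}$ for every $k$. The lower bound needs only two different weights, whose ratio may be arbitrarily close to 1. Logarithmic growth becomes attainable again if all weights are equal and the set sizes are bounded, or if $f(1)$ and $f(2)$ may exceed 1 by a fixed amount.

## 1. Introduction

Johnson [11] proved that the greedy algorithm for set covering is within a factor $H_k=1+1/2+\cdots+1/k$ of optimal when no set has more than $k$ points. His Lemma 2 says more: the number of sets chosen is at most $\sum_{S\in F_0}H_{|S|}$ for every cover $F_0$. Each set of the competing cover is thus charged according to its own size, and a few large sets do not spoil the guarantee for the rest. Chvátal [3] extended this to the following problem, which contains both of Johnson's set covering problems.

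WEIGHTED SET COVERING: Given a finite family of finite sets, each with a weight, find a subfamily of least total weight having the same union.

The first charge that looks wasteful is $H_2=3/2$, since covering by pairs is a matching problem. Matching has indeed been used to improve the ratio $H_k$, for instance to $H_k-1/2$ for unit weights by Duh and Fürer [6]. Gupta, Lee, and Li [10] survey this work and give improvements for general weights. One might therefore hope for an algorithm that charges pairs only their weight and still charges large sets logarithmically.

The known hardness results leave this possibility open. Those of Feige [8], Dinur and Steurer [5], and Trevisan [14] concern the ordinary worst case ratio. They show that some set size up to $k$ must be charged $\ln k-O(\ln\ln k)$, and no bound on the ordinary ratio can exceed $H_k$. We know of no earlier superlogarithmic lower bound for guarantees of Johnson's form.

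This paper determines the cost of being exact on pairs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time algorithm for WEIGHTED SET COVERING that charges pairs a factor 1 must charge sets of size $k$ a factor of at least $k/2$, for every $k\ge3$. A single algorithm, obtained directly from the simplex matching theorem of Anshelevich and Karagiozova [2], meets all these bounds at once.

The boundary of this behavior lies between Johnson's two measures, the number of sets and their total size. If only the number of sets is counted, we show that pairs can be charged 1 and sets of size $j$ less than $H_j+1$, for inputs of bounded set size. If $\mu>0$ times the total size is added to the measure, the lower bound applies, and it tends to $k/2$ as $\mu$ tends to 0.

Section 2 gives the definitions. Section 3 contains the matching algorithm, and Section 4 the lower bound, which is the main result. Sections 5 and 6 treat unit weights and algorithms that are only nearly exact on pairs. Section 7 lists some questions.

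## 2. Profiles

We denote WEIGHTED SET COVERING by WSC. In the format of [11],

$$\mathrm{INPUT}_{\mathrm{WSC}}=\{\langle F,w\rangle: F\text{ is a finite family of nonempty finite sets},\ w:F\to\mathbb Q_{\ge0}\},$$

$$\mathrm{SOL}_{\mathrm{WSC}}(\langle F,w\rangle)=\Big\{F'\subseteq F:\bigcup F'=\bigcup F\Big\},$$

$$m_{\mathrm{WSC}}(F')=w(F')=\sum_{S\in F'}w(S).$$

The elements of $T=\bigcup F$ are *points*, and the solutions are *covers*. SC($k$) is the subproblem in which all weights are 1 and no set has more than $k$ points.

A *profile* is a function $f$ from the positive integers to $[1,\infty)$. An algorithm *has profile $f$* on a subproblem if, for every input of the subproblem, every cover $F_1$ that the algorithm can return, and every cover $F_0$,

$$w(F_1)\le\sum_{S\in F_0}f(|S|)\,w(S).\tag{2.1}$$

It is *exact on pairs* if it has a profile with $f(2)=1$.

The greedy algorithm has profile $f(k)=H_k$. More generally, Chvátal [3] showed that its cover has weight at most

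$$\sum_{S\in F}H_{|S|}\,w(S)\,x_S\tag{2.2}$$

whenever $x\ge0$ and $\sum_{S\ni v}x_S\ge1$ for all $v\in T$.

We put $H_0=0$ and $[q]=\{1,\dots,q\}$. For a graph $Y$, the number of nodes is $|Y|$ and the number of edges is $\|Y\|$. Parallel edges are allowed, and two of them form a cycle of length 2.

## 3. An Algorithm That Is Exact on Pairs

We use the following extension of Edmonds' weighted matching algorithm [7].

**Simplex Matching Theorem** (Anshelevich and Karagiozova [2]). *Consider a hypergraph with edges of sizes 2 and 3 and nonnegative rational costs $c$. Suppose that whenever $xyz$ is an edge, so are $xy$, $yz$, and $xz$, and*

$$c(xy)+c(yz)+c(xz)\le2c(xyz).$$

*Then a perfect matching of least cost, if one exists, can be found in polynomial time.*

Let $f^*(k)=\max\{1,k/2\}$. Call a nonempty subset of a member of $F$ a *piece*. Algorithm $M1$ is as follows.

1. For each piece $A$ with $|A|\le3$, let $S_A$ be a lightest member of $F$ containing $A$, and set $c(A)=f^*(|A|)\,w(S_A)$.
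2. Find a partition of $T$ into such pieces with least total cost.
3. Return the sets $S_A$ for the pieces $A$ of this partition.

**Theorem 1.** *Algorithm $M1$ can be implemented in polynomial time and has profile $f^*$ on WSC.*

*Proof.* Each pair inside a three-point piece $A$ costs at most $w(S_A)$, so the three pairs together cost at most $3w(S_A)=2c(A)$. To accommodate single points, take two disjoint copies of the hypergraph of pieces of sizes 2 and 3. Join the two copies of each point $v$ by an edge of cost $2c(\{v\})$. A perfect matching then corresponds to two partitions of $T$ with the same one-point pieces, and its cost is the sum of their costs. In an optimal matching both partitions are optimal. Thus Step 2 takes polynomial time.

Given a cover $F_0$, shrink its sets until they partition $T$. Divide each part with at least two points into pairs and at most one triple. The pieces obtained from $S\in F_0$ cost at most $f^*(|S|)w(S)$ in all. The weight returned by $M1$ is at most the cost of its partition, and (2.1) follows. ∎

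## 4. The Lower Bound

Algorithm $M1$ never takes account of more than three points of a set at a time. Nevertheless, no value of its profile can be lowered while $f(2)$ remains 1, however much the other values are raised.

Let WSC($k,r$) be the subproblem in which every set is either a pair of weight 1 or a $k$-point set of weight $r$, and the pairs partition $T$.

**Theorem 2.** *Let $k\ge3$, let $r>1$ be rational, and let $0<\alpha<k/(2r)$. There is a $\delta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for WSC($k,r$) has a profile with $f(2)\le1+\delta$ and $f(k)\le\alpha$.*

*Proof.* A *game* with alphabet $[q]$ is a bipartite graph without isolated nodes, together with two maps $\pi_{e,u},\pi_{e,v}:[q]\to[q]$ for each edge $e=uv$. Labels $\sigma_u,\sigma_v\in[q]$ *satisfy* $e$ if $\pi_{e,u}(\sigma_u)=\pi_{e,v}(\sigma_v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling of the nodes. Projection games are a special case. The only hardness result we need is the following.

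**Alphabet–Soundness Theorem** (Minzer and Zheng [13]). *For all $\gamma,\eta>0$ there are arbitrarily large $q$ for which it is NP-hard to distinguish projection games with alphabet $[q]$ and value at least $1-\eta$ from those with value at most $q^{-(1-\gamma)}$.*

We shall make a game $k$-regular and turn each choice of a node and a label into a $k$-point set. Each satisfied edge will make one pair unnecessary. A good labeling then saves about $k/2$ pairs per set, while in a game of small value a labeling saves at most about one.

The difficulty is that a cover may use many labels at a node, and so satisfy any edge it likes. We therefore put several games, with rapidly increasing alphabets, on the same graph. Whatever number of labels is used, almost every edge will either have too few pairs to matter or test a game for which that number is too small. The use of many scales, only one of which a dishonest solution can exploit, is related to the hardness proof for unique coverage in [4].

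We begin with the passage to degree $k$. Given a game $G$ and a multiple $N$ of $k$, replace each edge by $N$ copies with the same maps. Replace each node of degree $d$ by $Nd/k$ copies with $k$ slots each. Attach its $Nd$ edge copies to these slots by a uniformly random bijection, independently for different nodes. Call the resulting $k$-regular game $X$ a *splitting* of $G$, and write $n=|X|$. Part (a) of the next lemma is a version of the sparsification argument of Lee and Manurangsi [12], also used in [13].

**Lemma 1.** (a) *Suppose that $0<\beta\le1$, that $q^{\beta/2}\ge4\exp(3k/2)$, and that $G$ has alphabet $[q]$ and value at most $q^{-(1-\beta/4)}$. With probability at least $1-2^{-n}$, every labeling of every set $Z$ of nodes of $X$ satisfies fewer than $|Z|+\beta n$ of the edges inside $Z$.*

(b) *For any $G$, if $N\ge4g$, the expected number of nodes of $X$ on cycles of length less than $g$ is at most $Cn/N$, where $C$ depends only on $k$ and $g$.*

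*Proof of Lemma.* (a) Let $M=kn/2$ and $\nu=q^{-(1-\beta/4)}$. Fix $Z$ and its labeling.

Suppose first that each end of each edge copy chooses a uniformly random slot among those of its original node, independently. The copies are then satisfied independently. Their probabilities sum to at most $M\nu$, as one sees by giving each node of $G$ the label, if any, of a random copy of itself. The probability that at least $j$ are satisfied is therefore at most

$$(M\nu)^j/j!\le\exp(M)\,\nu^j.$$

A splitting is obtained by conditioning on all the assignments being bijections. Since $h!/h^h\ge\exp(-h)$, this event has probability at least $\exp(-2M)$. For $j=\lceil|Z|+\beta n\rceil$ we have

$$q^{|Z|}\nu^j\le q^{\beta|Z|/4-(1-\beta/4)\beta n}\le q^{-\beta n/2}.$$

Summing over all $Z$ and all labelings bounds the probability of failure by $2^n\exp(3M)\,q^{-\beta n/2}\le2^{-n}$.

(b) A cycle of length $j<g$ is given by a sequence of $j$ distinct edge copies, with $j$ disjoint pairs of ends required to meet. Expose the slots of these pairs in turn. A pair at an original node of degree $d$ meets with conditional probability at most $(k-1)/(Nd-2j)\le2k/(Nd)$. There are $kn$ choices for the first edge and its direction, and at most $Nd$ ways to continue at a node of degree $d$. The expected number of cycles of length $j$ is thus at most $kn(2k)^j/N$. Multiply by $j$ and sum. ∎

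Lemma 1(a) allows only one label at a node. Its proof does not extend to lists of labels, because one edge may be satisfied by several pairs of labels at once. The next lemma reduces lists to single labels. The weights on paths in its proof are those of the nonbacktracking random walk, as used by Alon, Hoory, and Linial [1].

**Lemma 2.** *For all $k\ge3$, $\ell\ge1$, and $0<\epsilon\le1$, there are $\kappa\in(0,1]$ and an integer $g$ with the following property. Let $Y$ have maximum degree at most $k$, girth at least $g$, and $\|Y\|\ge(1+\epsilon)|Y|$. Let its nodes be divided into classes of size at most $\ell$, any two nodes of the same class being at distance at least $g$. Then some subgraph $Z$ has at most one node in each class and satisfies*

$$\|Z\|-|Z|\ge\kappa|Y|.$$

*Proof of Lemma.* Choose a subgraph $Y'$ maximizing $\|Y'\|-(1+\epsilon/2)|Y'|$. The maximum is at least $\epsilon|Y|/2$, so $\|Y'\|\ge|Y'|\ge\epsilon|Y|/k$. From now on we work in $Y'$.

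By maximality, any $j$ nodes meet at least $(1+\epsilon/2)j$ edges. Hence all degrees are at least 2. Also, $j$ consecutive nodes of degree 2 meet at most $j+1$ edges. Among any $b=\lfloor2/\epsilon\rfloor+1$ consecutive nodes of a path, one therefore has degree at least 3.

For a positive integer $s$, put $t=bs$, $L=2t+1$, and $p=4^{1-s}$. Take $s$ so large that

$$4pL+8\cdot2^{-s}\le\tfrac12,\qquad k\ell(5kLp)^2\le p/2,\tag{4.1}$$

and let $g=2L+1$. Give each undirected path $\omega$ with $L$ edges the weight

$$P(\omega)=\prod_{v\text{ interior to }\omega}\frac1{\deg v-1}\le4^{-s}.$$

By the girth assumption, a path with fewer than $L$ edges can be extended at an end $v$ in exactly $\deg v-1$ ways. Thus the paths that have a given directed edge in a given position have total weight 1. Classifying paths by their middle edge, we find that all paths together have weight $\|Y'\|$. Those containing a given edge have weight $L$, and those containing a given node have weight at most $kL$.

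Make each node a *seed* independently with probability $p$. If both ends of $\omega$ are seeds, *keep* $\omega$ with probability $4P(\omega)/p\le1$, using a separate coin for each path. Let $Z_0$ be the union of the seeds and the kept paths. The expected number of kept paths is $4p\|Y'\|\ge4p|Y'|$.

Condition on keeping $\omega$, and consider the other paths $\omega'$ through its middle edge.

- If $\omega'$ has no end in common with $\omega$, it is kept with probability $4pP(\omega')$. These probabilities sum to at most $4pL$.
- If it has one end in common with $\omega$, it is kept with probability $4P(\omega')$. By the girth assumption it follows $\omega$ from that end through the middle edge, passing $t$ interior nodes. These probabilities sum to at most $4\cdot2^{-s}$ for each end.
- It cannot have both ends in common with $\omega$, again by the girth assumption.

By (4.1), with conditional probability at least $1/2$ the middle edge of $\omega$ lies on no other kept path.

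Build $Z_0$ by starting from the seeds and adding the kept paths one at a time. Each new node on a path is entered by a new edge, and the last new edge enters an old node. A path with a new edge therefore raises the number of edges minus the number of nodes by at least 1. Any other path changes nothing. Consequently

$$\mathbb E\big(\|Z_0\|-|Z_0|\big)\ge2p|Y'|-p|Y'|=p|Y'|.$$

A node belongs to $Z_0$ with probability at most $p+4pkL\le5kLp$. This event depends only on the seeds within distance $L$ of the node and the coins of the paths through it. For two nodes of one class, the events are thus independent.

Obtain $Z$ by deleting every node of $Z_0$ that shares its class with another node of $Z_0$. The expected number of edges lost is at most $k\ell(5kLp)^2|Y'|\le p|Y'|/2$. Some outcome therefore has $\|Z\|-|Z|\ge p|Y'|/2$, and we may take $\kappa=p\epsilon/(2k)$. ∎

*The constants.* Fix a rational $\epsilon\in(0,1)$ such that

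$$1+\epsilon\le r,\qquad \alpha r+\epsilon(k+3)/2<k/2.\tag{4.2}$$

Put

$$D=\lceil4/\epsilon\rceil,\qquad m=2k^{2D+2},\qquad K=\lceil4k(m+1)/\epsilon\rceil,\qquad Q_0=1.$$

For $i=1,\dots,m$ in turn, make the following choices.

1. Set $\ell_i=K^KQ_{i-1}$, and let $\kappa_i,g_i$ be given by Lemma 2 for $k$, $\ell_i$, and $\epsilon/2$.
2. Set $\beta_i=\kappa_i\epsilon/(mk)$.
3. Take $q_i$ from the Alphabet–Soundness Theorem with $\gamma=\beta_i/4$ and $\eta=\epsilon/(2m)$, so large that $q_i\ge K^K$ and $q_i^{\beta_i/2}\ge4\exp(3k/2)$.
4. Set $Q_i=Q_{i-1}q_i$.

Finally let $g=\max\{2D+1,g_1,\dots,g_m\}$ and $\delta=\epsilon/(kQ_m)$.

*The construction.* Given a Boolean formula, apply the $m$ reductions to obtain games $G_1,\dots,G_m$ with alphabets $[q_1],\dots,[q_m]$. Form the product of their graphs. Its left nodes are the $m$-tuples of left nodes, its right nodes are the $m$-tuples of right nodes, and its edges are the $m$-tuples of edges.

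The product carries $m$ games, the $i$th of which uses the maps $\pi^i$ of the $i$th coordinate. The value of this game is at most that of $G_i$. Indeed, once the edges in the other coordinates are fixed, a labeling of the product gives a labeling of $G_i$.

Let $X$ be a single splitting of the product, carrying all $m$ games, and let $n=|X|$. Call a node *usable* if it lies on no cycle of length less than $g$. By Lemma 1 and Markov's inequality, if $N$ is a sufficiently large constant, then the following hold with probability at least $0.9$.

**(A)** All but at most $\epsilon n/4$ nodes are usable.

**(B)** If the formula is unsatisfiable, then in the $i$th game, for each $i$, every labeling of a node set $Z$ satisfies fewer than $|Z|+\beta_in$ edges inside $Z$.

Give each edge $e$ of $X$ a color $c(e)\in[m]$ so that distinct edges of the same color are at distance more than $2D$. This can be done greedily, since at most $m$ edges, including $e$, are within distance $2D$ of $e$.

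We now define the input to WSC($k,r$). For each edge $e=uv$ and each $\tau\in[q_1]\times\cdots\times[q_{c(e)}]$ there are two points, $(e,\tau,u)$ and $(e,\tau,v)$. They form a pair of weight 1. For each usable node $v$ and each $\sigma\in[q_1]\times\cdots\times[q_m]$ there is a set

$$S(v,\sigma)=\Big\{\Big(e,\ \big(\pi^1_{e,v}(\sigma_1),\dots,\pi^{c(e)}_{e,v}(\sigma_{c(e)})\big),\ v\Big): e\text{ is incident with }v\Big\}$$

with $k$ points and weight $r$. If several $\sigma$ give the same set, we retain one copy, named by any one of them.

The construction takes polynomial time. The number $W$ of pairs is at most $Q_mkn/2$, so $\delta W\le\epsilon n/2$.

Say that a family of $k$-point sets *saves* a pair if it covers both of its points. A cover must contain every pair that its $k$-point sets do not save.

**Lemma 3.** *If the formula is unsatisfiable and* (B) *holds, every family $\mathcal B$ of $k$-point sets of the input saves at most $(1+\epsilon)|\mathcal B|+\epsilon n$ pairs.*

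*Proof of Lemma.* Form a graph $Y$ with node set $\mathcal B$. For each saved pair, choose one set covering each of its two points, and join these sets by an edge. We must bound $\|Y\|$.

Say that $S(v,\sigma)$ lies *over* $v$. An edge of $Y$ lies over the edge of $X$ from which its pair came, and has the same color. The set $S(v,\sigma)$ has just one point for each edge at $v$. Hence distinct edges at a node of $Y$ lie over distinct edges of $X$.

Paths and cycles of $Y$ therefore project to nonbacktracking walks through usable nodes. A closed walk of this kind contains a cycle, and so has length at least $g$. It follows that $Y$ has maximum degree at most $k$ and girth at least $g$, and that distinct nodes over the same node of $X$ are at distance at least $g$.

Let $n_v$ be the number of nodes over $v$. The number of edges over $e=uv$ is at most

$$\min\{n_u,\ n_v,\ Q_{c(e)}\}.\tag{4.3}$$

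For each $i\in[m]$, the $K$ intervals $(K^jQ_{i-1},K^{j+1}Q_{i-1}]$, $0\le j<K$, are disjoint. Choose one of them, $(a_i,Ka_i]$, such that the numbers $n_v$ falling in it sum to at most $|Y|/K$. Then

$$Q_{i-1}\le a_i<Ka_i\le\ell_i\le Q_i.$$

Call $v$ *borderline* if $n_v$ lies in one of the $m$ chosen intervals. Define the *level* of $v$, and of the nodes over it, to be the number of indices $i$ with $n_v>Ka_i$. We account for the edges of $Y$ in three stages.

First delete the edges that have an end over a borderline node. There are at most $km|Y|/K$ of them. Now consider an edge $e=uv$ of $X$ with neither end borderline, where $v$ has level $i$ and $u$ has level at most $i$. If $u$ has level less than $i$, then $n_u\le a_i<n_v/K$. If $c(e)<i$, then $Q_{c(e)}\le a_i<n_v/K$. In either case delete all edges over $e$. By (4.3), this removes at most $k|Y|/K$ further edges. Altogether we have deleted at most

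$$k(m+1)|Y|/K\le\epsilon|Y|/4$$

edges. In each remaining component, all nodes have the same level $i$ and all edges have color at least $i$.

Second, set aside the components that are trees, since they have fewer edges than nodes. Every other component has at least $g>D$ nodes. In such a component, of level $i$, mark the left end of each edge of color $i$. Two of these edges lie either over the same edge of $X$ or over edges at distance more than $2D$. In both cases their marked ends are at distance more than $2D$. The balls of radius $D$ about the marked ends, taken within the component, are thus disjoint, and each contains more than $D$ nodes. Delete the edges of color $i$. Over all these components we lose at most $|Y|/D\le\epsilon|Y|/4$ edges.

Third, let $Y_i$ be what remains at level $i$, excluding the trees set aside. All its edges have color greater than $i$, so $Y_m$ has no edges. For $0\le i<m$ we claim that

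$$\|Y_i\|\le(1+\epsilon/2)|Y_i|+\epsilon n/m.\tag{4.4}$$

We may suppose that $\|Y_i\|\ge(1+\epsilon/2)|Y_i|$. At most $Ka_{i+1}\le\ell_{i+1}$ nodes of $Y_i$ lie over any node of $X$. By Lemma 2 there is a subgraph $Z$, with at most one node over each node of $X$, such that

$$\|Z\|\ge|Z|+\kappa_{i+1}|Y_i|.$$

For each node $S(v,\sigma)$ of $Z$, give $v$ the label $\sigma_{i+1}$. The edges of $Z$ lie over distinct edges of $X$. Since their colors are at least $i+1$, all these edges are satisfied in the $(i+1)$st game. By (B), $\kappa_{i+1}|Y_i|<\beta_{i+1}n$, that is, $|Y_i|<\epsilon n/(mk)$. Thus $\|Y_i\|\le\epsilon n/m$, which proves (4.4).

Adding the deleted edges, the trees, and the bounds (4.4), we obtain $\|Y\|\le(1+\epsilon)|Y|+\epsilon n$. ∎

We can now finish the proof of the theorem. Assume (A) and (B). If the formula is unsatisfiable, then by Lemma 3 and (4.2) a cover whose $k$-point sets form the family $\mathcal B$ has weight at least

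$$W-(1+\epsilon)|\mathcal B|-\epsilon n+r|\mathcal B|\ \ge\ W-\epsilon n.$$

If the formula is satisfiable, take labelings of the $G_i$ that each satisfy a fraction at least $1-\epsilon/(2m)$ of the edges. They give each node $v$ of $X$ a tuple $\sigma(v)$, and a fraction at least $1-\epsilon/2$ of the edges of $X$ are satisfied in all $m$ games. By (A), a fraction at most $\epsilon/2$ of the edges have an end that is not usable.

The sets $S(v,\sigma(v))$ for usable $v$ therefore save at least $(1-\epsilon)kn/2$ pairs. Let $F_0$ consist of these sets and the unsaved pairs. By (2.1), an algorithm with $f(2)\le1+\delta$ and $f(k)\le\alpha$ returns a cover of weight at most

$$W-(1-\epsilon)kn/2+\delta W+\alpha rn\ <\ W-\epsilon n,$$

where the inequality follows from (4.2) and $\delta W\le\epsilon n/2$.

Comparing the returned weight with $W-\epsilon n$ thus decides satisfiability, with probability of error at most $0.1$. ∎

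**Corollary.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $f$ be a profile with $f(2)=1$. Some polynomial-time algorithm has profile $f$ on WSC if and only if $f(k)\ge k/2$ for all $k\ge3$.*

*Proof.* Sufficiency is Theorem 1. If $f(k)<k/2$, choose a rational $r>1$ with $f(k)<k/(2r)$ and apply Theorem 2. ∎

In particular, under the same assumption, $H_2$ cannot be replaced by 1 in the weighted guarantee even when no set has more than five points, because $H_5=137/60<5/2$.

*Remark.* In WSC($k,r$) the weight of a set depends only on its size. Theorem 2 therefore applies to the combination

$$|F'|+\mu\sum_{S\in F'}|S|$$

of Johnson's two measures, for any rational $\mu>0$, with $r=(1+k\mu)/(1+2\mu)$. The resulting lower bound on $f(k)$ tends to $k/2$ as $\mu$ tends to 0. The next section treats $\mu=0$.

## 5. Unit Weights

Our algorithm for SC($k$) combines the semi-local optimization of Duh and Fürer [6] with a harmonic potential like that of Gupta, Lee, and Li [10].

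Call a piece *large* if it has at least three points, and *small* otherwise. Let $\phi(0)=0$, $\phi(1)=1$, and $\phi(j)=H_{j-1}$ for $j\ge2$. For a partition $P$ of $T$ into pieces, put $\Phi(P)=\sum_{A\in P}\phi(|A|)$. One partition is *better* than another if its pair $(\Phi(P),|P|)$ is lexicographically smaller. Since $\phi(1)=\phi(2)$, a best partition with prescribed large pieces can be found by maximum matching. Algorithm $M2$ is as follows.

1. Let $P$ be a best partition with no large pieces.
2. Examine every disjoint family of large pieces obtained from that of $P$ by discarding at most $k$ pieces and adding at most $k+1$. Complete each to a best partition.
3. If one of these partitions is better than $P$, replace $P$ by it and go to 2.
4. Return, for each piece of $P$, one member of $F$ containing it.

**Theorem 3.** *For each fixed $k\ge3$, algorithm $M2$ runs in polynomial time on SC($k$) and has the profile*

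$$f(1)=1,\qquad f(j)=1+H_{j-2}\quad(j\ge2).$$

*In particular, it is exact on pairs.*

*Proof.* Step 2 examines polynomially many families. The potential is a multiple of $1/k!$, and both $\Phi(P)$ and $|P|$ lie between 0 and $|T|$. Hence the running time is polynomial.

Let $P$ be the final partition. Shrink the sets of a cover $F_0$ to obtain a partition $R$. Since $f$ is nondecreasing, it suffices to show that $|P|\le\sum_{B\in R}f(|B|)$.

Regard the two-point pieces of $P$ and of $R$ as edges on $T$. The components are alternating cycles and paths, where a path may be a single point. An *end* is a point together with one of the two partitions in which its piece is not a pair. A cycle has no ends, and a path has two. An end in $P$ has type $a$ if its piece is a single point, and type $A$ if its piece is large. An end in $R$ has type $b$ or $B$ in the same way.

For a component $C$, let $d(C)$ be the number of small pieces of $P$ in $C$ minus the number of small pieces of $R$ in $C$. Each end of type $a$ or $B$ contributes $1/2$ to $d(C)$, and each end of type $A$ or $b$ contributes $-1/2$.

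If $U$ is a union of components, we may *switch* on $U$. This replaces $P$ by the nonempty sets among $A\setminus U$ for $A\in P$ and $B\cap U$ for $B\in R$. The potential changes by

$$\sum_{B\in R\text{ large}}\phi(|B\cap U|)-\sum_{A\in P\text{ large}}\big(\phi(|A|)-\phi(|A\setminus U|)\big)-\sum_{C\subseteq U}d(C).\tag{5.1}$$

Every switch used below changes the large pieces within the limits of Step 2, so none can give a better partition. In particular there are no paths of type $aa$ or $aA$, since switching on one makes (5.1) negative.

Let $\Gamma$ be the graph, possibly with loops, whose nodes are the large pieces of $R$ and whose edges are the paths of type $BB$. Suppose that some subgraph has more edges than nodes, and take a minimal one. It has exactly one more edge than nodes, and all its degrees are at least 2, so at most two degrees exceed 2. Switch on its paths. Since $\phi(j)\le j/2$ for $j\ge2$, the potential does not increase, while the number of pieces falls by 1. This is impossible. By Hall's theorem we can therefore assign each edge of $\Gamma$ to an incident node, with no node receiving two edges.

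For large $A\in P$ and large $B\in R$, let $j(A,B)$ be the number of paths joining them. Put

$$z(A,B)=\phi(|A|)-\phi(|A|-j(A,B)),\qquad u(A)=|A|-\sum_Bj(A,B).$$

We claim that

$$\sum_Bz(A,B)\ge1-u(A)/2.\tag{5.2}$$

This is clear if $u(A)\ge2$, or if some $j(A,B)$ equals $|A|$. Otherwise, use the inequality

$$z(A,B)\ge\frac{\min\{j(A,B),\,|A|-2\}}{|A|-1}.$$

When $u(A)=0$, the numerators sum to at least $|A|-1$. When $u(A)=1$, they sum to at least $|A|-2\ge(|A|-1)/2$. This proves (5.2).

Let $y(B)$ be the number of paths of type $aB$ ending at $B$, and let $x(B)=y(B)+\sum_Az(A,B)$. The ends counted by the numbers $u(A)$ belong to paths of types $AA$ and $Ab$, each of which has $d=-1$. Hence

$$\sum_Cd(C)\le\|\Gamma\|+\sum_By(B)-\sum_Au(A)/2.$$

Adding the number of large pieces of $P$ and using (5.2), we find

$$|P|\le\#\{\text{small pieces of }R\}+\|\Gamma\|+\sum_Bx(B).$$

Finally, fix a large $B\in R$ and switch on all paths of types $aB$ and $AB$ ending at $B$. By (5.1),

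$$x(B)\le\phi(|B|-\deg_\Gamma B).$$

If an edge of $\Gamma$ was assigned to $B$, that edge and $x(B)$ together contribute at most $1+\phi(|B|-1)=f(|B|)$. If none was, $B$ contributes at most $\phi(|B|)\le f(|B|)$. The theorem follows. ∎

Since $1+H_{k-2}<k/2$ for $k\ge7$, the hypothesis $r>1$ in Theorem 2 is essential.

## 6. Algorithms That Are Nearly Exact on Pairs

We return to arbitrary weights and allow a fixed slack $\delta>0$ on sets with at most two points. Let $F_2$ be the family of these sets, and put $\theta=\delta/(2+\delta)$.

For $J\subseteq F_2$, let $y^J$ be the characteristic vector of the points missed by $J$. Let $\mathcal K$ consist of the vectors $(t,y)$ that dominate a convex combination of the vectors $(w(J),y^J)$. Algorithm $M3$ is as follows.

1. Minimize
$$(1+\delta)t+\theta^{-1}\sum_{S\in F\setminus F_2}H_{|S|}w(S)x_S$$
subject to $(t,y)\in\mathcal K$, $x\ge0$, and $y_v\le\sum_{S\in F\setminus F_2,\ S\ni v}x_S$ for all $v\in T$.
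2. Cover $U=\{v:y_v\ge\theta\}$ by the greedy algorithm.
3. Cover $T\setminus U$ at least weight by members of $F_2$.
4. Return the union of the two covers.

**Theorem 4.** *For every rational $\delta>0$, algorithm $M3$ runs in polynomial time on WSC and has the profile*

$$f(1)=f(2)=1+\delta,\qquad f(k)=(1+2/\delta)H_k\quad(k\ge3).$$

*Proof.* Minimizing a nonnegative linear function over $\mathcal K$ is a covering problem with sets of size at most 2, since the penalty for a missed point acts as a one-point set. Theorem 1 solves such problems exactly, and so also handles Step 3. Step 1 takes polynomial time by the equivalence of optimization and separation for rational polyhedra [9].

Every cover $F_0$ gives a feasible point whose objective value is the right side of (2.1). It therefore suffices to bound the returned weight by the optimum of Step 1.

The vector $x/\theta$ covers $U$ fractionally. By (2.2), Step 2 costs at most the second term of the objective.

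There is a random $J\subseteq F_2$ with $\mathbb E\,w(J)\le t$ that misses each $v\notin U$ with probability less than $\theta$. Let $c_v$ be the least weight of a member of $F_2$ containing $v$. Each member of $J$ has at most two points, so

$$(1-\theta)\sum_{v\notin U}c_v\le2t.$$

Add to $J$ a lightest member of $F_2$ for each missed point outside $U$. This gives a cover of $T\setminus U$ of expected weight at most

$$t+\frac{2\theta t}{1-\theta}=(1+\delta)t.$$

Step 3 costs no more than this. ∎

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $1+2/\delta$ cannot be replaced by a constant $C$ independent of $\delta$. To see this, choose $k$ with $CH_k<k/4$ and apply Theorem 2 with $r=2$.

## 7. Conclusion

Weighted set covering has two quite different set-by-set guarantees: the harmonic profile of the greedy algorithm, and the linear profile obtained from matching. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has the better of the two at every size, and the linear profile is the unique best one that is exact on pairs. This lower bound concerns profiles, and does not improve the known hardness of the ordinary worst case ratio.

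Much of the region between the two profiles remains unknown. The $\delta$ supplied by the proof of Theorem 2 is extremely small. What is the least attainable $f(k)$ when $f(2)=1+\delta$? Can the reduction be made deterministic, so that $\mathrm P\ne\mathrm{NP}$ suffices? For unit weights, can one have $f(2)=1$ together with $f(k)\le H_k$ for all $k$? And for which other problems does exactness on a tractable part of the input force so large a loss on the rest?
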